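# Exact Recovery of Locations from Pairwise Directions among Arbitrarily Many Uniform Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ unknown locations in $\mathbb R^d$, $d\ge3$. Each pair is observed with probability $p$. An observation is the true direction between the two locations with probability $\alpha$, and a uniformly random direction otherwise. The task is to recover all locations up to translation and scale. We show that, for every $\alpha$, the information-theoretic threshold is $np\alpha=\log n+\log\log n$. A polynomial-time algorithm attains this threshold whenever $np\alpha^2$ exceeds a constant, and thus for every fixed fraction of outliers below one. It applies to every generic configuration that is not concentrated near a line. We also show that the square-root condition on $np\alpha^2$ is not a computational barrier: polynomial-time recovery is possible whenever $np\alpha\ge n^{1/d+\delta}$, regardless of the number of outliers. On the complete graph in $\mathbb R^3$, an inlier fraction of $n^{-2/3+\delta}$ therefore suffices.

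## 1. Introduction

Many unsupervised learning problems ask for latent variables attached to the vertices of a graph, given unreliable measurements on its edges. Community detection, ranking and group synchronization are examples. In *location recovery*, the latent variables are points and the measurements are the directions between them. The problem is a central step of structure from motion, where wrong feature matches produce many useless directions.

For several synchronization problems, the thresholds for exact recovery under random corruption are well understood. The published guarantees for location recovery are much weaker. In $\mathbb R^3$ they require polynomially many observations per point and a vanishing fraction of outliers. Here we determine the threshold under uniformly random outliers and give efficient algorithms that tolerate an outlier fraction tending to one.

### 1.1 The Inlier Degree and its Difference from the Signal-to-Noise Ratio

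Two quantities govern the problem. The first is the *inlier degree* $a=np\alpha$. A point with fewer than two correct directions cannot be located, even if all outliers are marked.

The second is $a\alpha=np\alpha^2$. When we add up the directions observed at a point, the inliers contribute a vector of order $a$, and the outliers contribute centered noise of order $\sqrt{np}$. Thus $a\alpha$ is the signal-to-noise ratio of averaging.

We will see that the statistical threshold depends only on $a$. A large constant value of $a\alpha$ suffices for efficient recovery, but is not necessary for it.

### 1.2 Background and Related Work

Özyeşil and Singer [13] proposed the convex program of least unsquared deviations (LUD). Hand, Lee and Voroninski [5] proposed ShapeFit and proved the first exact recovery theorem with outliers. Lerman, Shi and Zhang [10] proved a stronger guarantee for LUD, and Li, Shi and Lerman [12] analyzed a method based on cycle consistency. For Gaussian locations in $\mathbb R^3$, these guarantees need $p$ of order at least $n^{-1/2}$ and an outlier fraction tending to zero. They allow adversarial outliers, which we do not. Shi and Lerman [14] studied outlier detection in the uniform corruption model used here.

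For synchronization of rotations with uniform outliers, Singer [15] identified the square-root threshold of the spectral method. Wang and Singer [17] proved exact recovery by LUD above a constant inlier fraction. Chen, Suh and Goldsmith [2] gave information-theoretic bounds for finite alphabets. Theorem 1.2 below is similar in spirit to recovery below the Kesten–Stigum bound with very many communities [3], although its proof is different.

Our proofs use several known ideas.

- A reflection shows that spherically symmetric outliers contribute zero mean to the derivative of a geometric energy. Lerman and Zhang [11] used this to recover subspaces among any fraction of outliers. We apply it inside shrinking angular windows.
- Our initialization inverts the spatial rank function [1, 8].
- Our Newton step uses the bearing Laplacian [19] and fresh samples in each iteration, as in [7].
- The link between direction constraints and planar rigidity is classical [18]. Rigidity of random graphs was studied in [6, 16], and Lemma 3.1 follows the counting argument of [16].

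### 1.3 Basic Conventions and Notation

The dimension $d\ge3$ is fixed. We write $B(R)$ for the ball of radius $R$ about the origin. An *$r$-tube* is the set of points within distance $r$ of a line. We put $u(x,y)=(x-y)/|x-y|$ and $u(x,x)=0$. For $x\ne y$,

$$|u(x,y)-u(x',y')|\le \frac{2(|x-x'|+|y-y'|)}{|x-y|}.\tag{1}$$

"W.h.p." means with probability $1-o(1)$. "W.o.p." means with probability at least $1-\exp(-n^{c})$ for some $c>0$ and all large $n$. Algorithms know $p$ and $\alpha$, may use randomness, and use exact real arithmetic with square roots.

### 1.4 Setting of This Paper

The locations are $t_1,\dots,t_n\in\mathbb R^d$. Independently for each pair $\{i,j\}$, one of the following occurs.

- With probability $p\alpha$, the pair is an *inlier* and we observe $v_{ij}=u(t_i,t_j)$.
- With probability $p(1-\alpha)$, it is an *outlier* and we observe a uniformly random unit vector $v_{ij}$.
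- Otherwise it is not observed.

We set $v_{ji}=-v_{ij}$. We are not told which observations are inliers. *Exact recovery* means outputting $st_i+b$ for all $i$, with a common $s>0$ and $b\in\mathbb R^d$.

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. For $0<\rho\le1$, it is *$\rho$-spread* if, after a translation and a scaling, $B(1)$ contains at least $n/2$ locations and every $\rho$-tube contains at most $n/100$.

An i.i.d. sample from any density is generic almost surely. It is also $\rho$-spread w.h.p., for some $\rho$ depending on the density. Indeed, the mass of a $\rho$-tube tends to zero with $\rho$, uniformly over lines, and tubes form a VC class.

### 1.5 Mathematical Problems of This Paper

The statistical problem is to find the values of $p$ and $\alpha$ for which exact recovery is possible. The main problem is to achieve it in polynomial time when most observations are outliers. Both answers involve the condition

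$$a-\log n-\log\log n\to+\infty,\qquad a=np\alpha.\tag{2}$$

### 1.6 Main Theorems

**Theorem 1.1.** *For every $d\ge3$ and $\rho$ there are a constant $C_0$ and a polynomial-time algorithm with the following property. If the configuration is generic and $\rho$-spread, (2) holds and $np\alpha^2\ge C_0$, then the algorithm achieves exact recovery w.h.p.*

Given (2), the last condition holds whenever $\alpha\ge C_0/\log n$. In particular, any fixed fraction of outliers below one is allowed. The next theorem removes this condition when the inlier degree is larger.

**Theorem 1.2.** *For every $d\ge3$ and $\delta>0$ there is a polynomial-time algorithm that achieves exact recovery w.h.p. for every generic configuration, provided that $np\alpha\ge n^{1/d+\delta}$.*

For $d=3$ and $p=1$, Theorem 1.1 needs $\alpha$ of order $n^{-1/2}$, whereas Theorem 1.2 allows $\alpha=n^{-2/3+\delta}$. Finally, (2) is the sharp statistical threshold for every $\alpha$.

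**Theorem 1.3.** *If (2) holds, then some estimator achieves exact recovery w.h.p. for every generic configuration. If $a-\log n-\log\log n\to-\infty$ and the locations are i.i.d. from any density, then every estimator fails w.h.p., even if it is told which observations are inliers.*

### 1.7 Relevance of Theory

By Theorems 1.1 and 1.3, uniform outliers have no cost in sample size when $\alpha\ge C_0/\log n$. A polynomial-time algorithm needs as many inliers as an unrestricted estimator given only the clean data, including the leading constant and the second-order term. The polynomials in our running times have large degree, so the results concern what is efficiently possible in principle.

### 1.8 Additional Results and Structure of the Paper

In §2 we state the four procedures from which the algorithms are built. They and the main theorems are proved in §3, with auxiliary lemmata deferred to the appendix. In §4 we discuss the range that remains open.

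## 2. Additional Theory

### 2.1 Fresh Batches of Observations

Give every pair an independent uniform mark in $[0,1]$, so that the pair is observed exactly when its mark is at most $p$. An algorithm can simulate the marks of the observed pairs.

Suppose that on some set of pairs we have examined the marks up to a *level* $\ell$. A *batch with parameter $q$* draws those pairs whose marks lie in $(\ell,\ell+q(1-\ell)]$. Pairs drawn earlier are *spent*. Conditionally on all earlier batches, each unspent pair is drawn independently with probability $q$, and is then an inlier with probability $\alpha$. Batches are available as long as the parameters used on each pair sum to at most $p$.

### 2.2 From Predicted Directions to Exact Recovery

It suffices to predict a constant fraction of the true directions, even with many guesses for each.

**Proposition 2.1.** *Assume (2) and a generic configuration, and fix $c>0$. Let $\mathcal P$ be a set of pairs whose level is at most $p/2$. Suppose that the earlier batches have been used to assign at most $N$ unit vectors to each pair of $\mathcal P$. Let $0\le\theta\le1/(Nn^2)$. If at least $cn^2$ unspent pairs of $\mathcal P$ have their true direction within $\theta$ of an assigned vector, then exact recovery is achieved w.h.p. in time polynomial in $n$ and $N$.*

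### 2.3 Obtaining and Improving Approximate Locations

Here the configuration is $\rho$-spread and normalized as in the definition. Constants depend only on $d$ and $\rho$ unless stated otherwise.

A *class* is a set $U$ of at least $n/\log n$ vertices that has at least $0.4|U|$ locations in $B(1)$ and at most $0.02|U|$ in any $\rho$-tube. A map $T(t)=(1+s)t+b$ is *admissible* if $|s|+|b|\le0.1$.

An *$(\varepsilon,\eta)$-estimate* of $U$, relative to an admissible $T$, consists of at least $0.3|U|$ *active* vertices with points $x_i\in B(2)$. All but $\eta|U|$ of the active vertices must be *good*, meaning that $|x_i-Tt_i|\le\varepsilon$. The algorithm knows neither $T$ nor the good vertices.

**Proposition 2.2 (start).** *For $\varepsilon,\eta\in(0,0.01]$ there are $N$ and $C'$, depending also on $\varepsilon$ and $\eta$, with the following property. Let $U_0,\dots,U_3$ be disjoint classes of size $m$, with $mp\alpha^2\ge C'$. From the pairs between $U_0$ and the other classes one can compute $N$ outputs. W.o.p., one of them is an $(\varepsilon,\eta)$-estimate of each of $U_1,U_2,U_3$, relative to the identity and with points in $B(1)$.*

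**Proposition 2.3 (halving).** *There are $\varepsilon_0,\eta_0\in(0,0.01]$ and $C_1$ with the following property. Let three disjoint classes of size $m$ have $(\varepsilon,\eta_l)$-estimates, $l=1,2,3$, relative to a common $T$, with $\varepsilon\le\varepsilon_0$. Suppose that each vertex has at most $2\eta_0m$ spent pairs into each of the other two classes. Draw a batch with parameter $q$ between the classes, and put*

$$\lambda=mq\alpha,\qquad \zeta=C_1\frac{1+\varepsilon^2/\alpha}{\lambda}+m^{-1/4}.$$

*If $\max_l\eta_l+\zeta\le\eta_0$, then one can compute new points $x_i'$ for the active vertices such that, w.o.p., there is a map $T'(t)=(1+s')t+b'$ with $|x_i'-T't_i|\le\varepsilon/2$ for all but $(\eta_l+\zeta)m$ active vertices of class $l$. The points and the coefficients of $T$ move by at most $C_1\varepsilon$.*

**Proposition 2.4 (transfer).** *After decreasing $\varepsilon_0$ if necessary, there is $C_2\ge1$ with the following property. Let $U$ have an $(\varepsilon,\eta_0)$-estimate relative to $T$, with $\varepsilon\le\alpha\varepsilon_0$. Let $W$ be a disjoint class, with no pair between $U$ and $W$ examined so far. From a batch between them with $\lambda=|U|q\alpha\to\infty$, one obtains w.o.p. a $(C_2\varepsilon,\eta_0/2)$-estimate of $W$ relative to $T$, with points in $B(1.2)$. The running time is polynomial in $n$ and $1/\varepsilon$.*

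## 3. Verification of Theory

### 3.1 Preliminaries

#### 3.1.1 Basic Estimates

Put $r=\rho/2$. The constants $C$ and $c$ may change from line to line. Since $d\ge3$, a uniform unit vector $v$ and any fixed $w$ of norm $0$ or $1$ satisfy

$$\Pr(|v-w|\le\theta)\le C\theta^2.\tag{3}$$

Consider an $(\varepsilon,\eta)$-estimate of a class of size $m$, with $\varepsilon\le0.4\rho$ and $\eta\le0.01$. If a good $x_j$ lies in an $r$-tube, then $Tt_j$ lies in the concentric $0.9\rho$-tube, and $t_j$ lies in a corresponding $\rho$-tube. Hence

$$\text{every $r$-tube contains at most $0.03m$ active points.}\tag{4}$$

#### 3.1.2 Auxiliary Lemmata

A graph is *rigid* if every assignment of points $z_i$ to its vertices, with $z_i-z_j\in\mathbb R(t_i-t_j)$ on all edges, has the form $z_i=st_i+b$ with $s\in\mathbb R$.

**Lemma 3.1.** *For a generic configuration and fixed $\lambda$, there is $c>0$ such that w.h.p. every subgraph of $G(n,\lambda/n)$ with at least $2n$ edges contains a rigid subgraph on at least $cn$ vertices.*

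**Lemma 3.2.** *Assume (2) and fix $c>0$. W.h.p., for every set $S$ with $cn\le|S|<n$, some vertex outside $S$ has two inlier neighbors in $S$.*

For the last lemma, let $A_1,A_2,A_3$ be disjoint index sets with sizes between $0.3m$ and $m$. Suppose that they carry points $x_i\in B(2)$ and that each satisfies (4). For $i,j$ in different sets, put

$$u_{ij}=u(x_i,x_j),\qquad P_{ij}=\mathbf 1\{|x_i-x_j|\ge r\}\,(I-u_{ij}u_{ij}^{\mathsf T}).$$

Put $P_{ij}=0$ within a set. For a vector field $h=(h_i)$, define

$$(Kh)_i=\frac1m\sum_jP_{ij}(h_i-h_j),\qquad \|h\|^2=\frac1m\sum_i|h_i|^2.$$

The operator $K$ is symmetric and positive semidefinite. We denote its pseudoinverse by $K^+$.

**Lemma 3.3.** *The kernel of $K$ consists of the fields $\sigma_i=sx_i+b$, and these satisfy $|s|+|b|\le C\|\sigma\|$. Moreover, $|(K^+f)_i|\le C(|f_i|+\|f\|)$ for every $f$ and $i$.*

### 3.2 Proof of Proposition 2.1: Certified Inliers and Intersecting Lines

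**Step 1: Certifying inliers.** Draw a batch on $\mathcal P$ with $q\alpha=\lambda/n$, where $\lambda=3/c$. It is available because $a\to\infty$. Call a drawn pair *certified* if its observation is within $\theta$ of an assigned vector.

By (3), the probability that some outlier is certified is at most $Cn^2N\theta^2=o(1)$. The number of certified inliers dominates a binomial variable of mean $3n$, so it is at least $2n$ w.h.p. The drawn inliers are stochastically dominated by $G(n,\lambda/n)$. By Lemma 3.1, the certified graph contains a rigid subgraph on at least $c'n$ vertices.

**Step 2: Locating many vertices exactly.** For each certified pair $\{k,l\}$, consider the linear system

$$z_l=0,\qquad z_k=v_{kl},\qquad z_i-z_j\in\mathbb Rv_{ij}\quad\text{for all certified }\{i,j\}.\tag{5}$$

It is solved by $z_i=(t_i-t_l)/|t_k-t_l|$. Hence every $z_i$ that it determines uniquely has this value. Choose $\{k,l\}$ so that the set $S$ of uniquely determined vertices is largest. An edge of the rigid subgraph is one possible choice, so $|S|\ge c'n$.

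**Step 3: Locating the rest.** We now use all observations. Whenever $i\notin S$ has neighbors $j,k\in S$ whose lines $z_j+\mathbb Rv_{ij}$ and $z_k+\mathbb Rv_{ik}$ meet in exactly one point, we assign this point to $i$ and add $i$ to $S$.

Almost surely, for all triples in which $\{i,j\}$ or $\{i,k\}$ is an outlier, the vectors $v_{ij}$, $v_{ik}$ and $t_j-t_k$ are linearly independent. The two lines are then skew. If both pairs are inliers, the lines meet exactly at the correct point, by genericity. Thus no error is ever made. By Lemma 3.2, the process reaches every vertex. ∎

### 3.3 Proofs for the Theory of §2.3: Symmetry of the Outliers

#### 3.3.1 Proof of Proposition 2.2

Let $R(x)=m^{-1}\sum_{j\in U_0}u(x,t_j)$. We first show that, for $y\in B(1)$ and any $x$,

$$|R(x)-R(y)|\ge\kappa\min(1,|x-y|),\qquad \kappa=\rho^2/100.\tag{6}$$

Let $e=u(x,y)$. Each function $s\mapsto e\cdot u(y+se,t_j)$ is nondecreasing. If $t_j$ is off the line $y+\mathbb Re$, its derivative is

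$$\frac{\operatorname{dist}(t_j,y+\mathbb Re)^2}{|y+se-t_j|^3}.$$

At least $0.38m$ of the $t_j$ lie in $B(1)$ and outside the $\rho$-tube about this line. For them the derivative is at least $\rho^2/27$ on $[0,1]$. Integration gives (6).

Put $\omega=\kappa\varepsilon/7$ and partition $[-2,2]^d$ into cubes of diameter at most $\omega$. A *table* assigns to each cube either nothing or a point of a fixed $\varepsilon/2$-net of $B(1)$. The number $N$ of tables is a constant. Compute

$$\widehat R_i=\frac1{mp\alpha}\sum_{j\in U_0\ \text{observed}}v_{ij}.$$

Each table gives an output, in which $x_i$ is the entry of the cube containing $\widehat R_i$. If there is no such entry, $i$ is inactive.

One table is defined as follows. For each cube within $\omega$ of some $R(y)$ with $y\in B(1)$, choose such a $y$ and enter the nearest net point. Leave the other cubes empty. Suppose that $|\widehat R_i-R(t_i)|\le\omega$. If $t_i\in B(1)$, then $i$ is active. If $i$ is active, the chosen $y$ satisfies $|R(y)-R(t_i)|\le3\omega$, and (6) gives $|x_i-t_i|\le\varepsilon$.

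Outliers have mean zero. Hence $\mathbb E\widehat R_i=R(t_i)$ and $\mathbb E|\widehat R_i-R(t_i)|^2\le1/(mp\alpha^2)$. For large $C'$, each $i$ violates $|\widehat R_i-R(t_i)|\le\omega$ with probability at most $\eta/2$. These events are independent, so Hoeffding's inequality completes the proof. ∎

#### 3.3.2 Proof of Proposition 2.3

Define $K$ from the three active sets. For active $i$, put

$$g_i=\frac1\lambda\sum_{j\ \text{active, drawn}}|x_i-x_j|\;P_{ij}v_{ij}\;\mathbf 1\{|v_{ij}-u_{ij}|\le4\varepsilon/r\}.\tag{7}$$

Let $\bar g_i=g_i$ if $|g_i|\le5\varepsilon$, and $\bar g_i=0$ otherwise. The update is

$$x'=x+K^+\bar g.$$

By Lemma 3.3, each point moves by at most $C\varepsilon$. For the analysis, let $h_i=Tt_i-x_i$ for good $i$, and $h_i=0$ for the other active vertices. Then $|(Kh)_i|\le4\varepsilon$. Let $\tau\le1/2$ be a small constant, chosen below.

**Step 1: The mean.** Since $P_{ij}u_{ij}=0$, each summand of (7) has norm at most $16\varepsilon/r$. The reflection $v\mapsto2(u_{ij}\cdot v)u_{ij}-v$ preserves the uniform law and the window, and changes the sign of $P_{ij}v$. Hence an outlier summand has mean zero.

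Consider an inlier between good vertices with $|x_i-x_j|\ge r$. It lies in the window by (1). Since $Tt_i-Tt_j=x_i-x_j+h_i-h_j$, its summand equals

$$\frac{|x_i-x_j|}{|Tt_i-Tt_j|}\,P_{ij}(h_i-h_j)=P_{ij}(h_i-h_j)+O(\varepsilon^2).$$

For a given $i$, at most $6\eta_0m$ active $j$ in the other classes are not good or form a spent pair with $i$. Therefore, for good $i$,

$$|\mathbb Eg_i-(Kh)_i|\le C(\eta_0+\varepsilon_0)\varepsilon\le\tau\varepsilon,\tag{8}$$

provided that $\eta_0$ and $\varepsilon_0$ are small in terms of $\tau$.

**Step 2: The fluctuation.** By (3), a pair gives a nonzero summand with probability at most $q(\alpha+C\varepsilon^2)$. Thus

$$\mathbb E|g_i-\mathbb Eg_i|^2\le C\varepsilon^2\,\frac{1+\varepsilon^2/\alpha}{\lambda}.$$

Call $i$ *noisy* if $|g_i-\mathbb Eg_i|>\tau\varepsilon$. Vertices of one class use disjoint sets of pairs, so they are noisy independently. Take $C_1\ge C/\tau^2$. By the inequalities of Chebyshev and Hoeffding, each class has at most $\zeta m$ noisy vertices w.o.p.

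**Step 3: The update.** Put $f=\bar g-Kh$. If $i$ is good and not noisy, then (8) gives $\bar g_i=g_i$ and $|f_i|\le2\tau\varepsilon$. There are at most $3\eta_0m$ other active vertices, and they satisfy $|f_i|\le9\varepsilon$. Hence

$$\|f\|\le C(\tau+\sqrt{\eta_0})\varepsilon.$$

Let $\sigma_i=sx_i+b$ be the orthogonal projection of $h$ onto the kernel of $K$. By Lemma 3.3, $|s|+|b|\le C\varepsilon$. Define $T'(t)=(1-s)T(t)-b$. Since $K^+\bar g=h-\sigma+K^+f$, every good $i$ satisfies

$$x_i'-T't_i=sh_i+(K^+f)_i.$$

If $i$ is not noisy, Lemma 3.3 bounds the norm of this vector by $C(\varepsilon_0+\tau+\sqrt{\eta_0})\varepsilon$. We choose first $\tau$, and then $\eta_0$ and $\varepsilon_0$, so that this is at most $\varepsilon/2$ and (8) holds. ∎

#### 3.3.3 Proof of Proposition 2.4

Write $m=|U|$ and $\tilde t_i=Tt_i$. Fix an $\varepsilon$-net of $B(1.2)$ with at most $(C/\varepsilon)^d$ points. For $i\in W$, a drawn pair $\{i,j\}$ with $j$ active *votes* for a net point $x$ if

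$$|v_{ij}-u(x,x_j)|\le4\varepsilon/r.$$

If some net point receives at least $\lambda/5$ votes, we make $i$ active and assign such a point to it.

**Step 1: A nearby point receives enough votes.** Suppose that $t_i\in B(1)$, and let $x$ be a net point within $\varepsilon$ of $\tilde t_i$. By (4), at least $0.26m$ good $j$ satisfy $|x-x_j|\ge r$. By (1), every drawn inlier joining $i$ to one of them votes for $x$. Thus $i$ is active with probability $1-o(1)$.

**Step 2: Distant points receive few votes.** Now let $i\in W$ be arbitrary. Put

$$\xi=(1+16/r)\varepsilon,\qquad C_2=16(1+16/r)/r.$$

Suppose that $|x-\tilde t_i|>C_2\varepsilon$, and that an inlier $\{i,j\}$ with $j$ good votes for $x$. The point $y=\tilde t_j+|x-x_j|v_{ij}$ lies on the line through $\tilde t_j$ and $\tilde t_i$. It satisfies $|x-y|\le\xi$ and $|y-\tilde t_j|\le4$. By (1), $u(\tilde t_i,x)$ is within $2\xi/(C_2\varepsilon)$ of $u(\tilde t_i,y)=\pm v_{ij}$. For small $\varepsilon_0$, the distance from $\tilde t_j$ to the line through $x$ and $\tilde t_i$ is therefore at most

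$$\xi+\frac{8\xi}{C_2\varepsilon}\le r.$$

By compactness, there is a fixed finite family of $0.9\rho$-tubes such that the intersection of any $r$-tube with $B(3)$ lies in one of them. Each contains at most $0.02m$ of the $\tilde t_j$. A union bound over this family shows that, with probability $1-o(1)$, no distant $x$ receives more than $0.03\lambda$ inlier votes from good vertices. Likewise, at most $0.02\lambda$ drawn inliers join $i$ to active vertices that are not good.

For a fixed $x$, the number of outlier votes is a sum of independent indicators. By (3), its mean is at most $C\varepsilon^2\lambda/\alpha\le C\varepsilon\lambda$. It therefore exceeds $\lambda/100$ with probability at most

$$(C\varepsilon)^{\lambda/100}\le\varepsilon^{\lambda/200}.$$

The sum of these probabilities over the net is $o(1)$. Hence, with probability $1-o(1)$, every distant point receives fewer than $\lambda/5$ votes.

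Different vertices of $W$ use disjoint sets of pairs. By Hoeffding's inequality, both conclusions hold for all but $\eta_0|W|/2$ of them w.o.p. Since $W$ is a class, at least $0.3|W|$ vertices are active. ∎

### 3.4 Proof of Theorem 1.1: From Constant Accuracy to Exact Recovery

#### 3.4.1 Outline of the Proof

Proposition 2.1 needs inverse-polynomial accuracy, which takes order $\log n$ halvings. Each halving needs a large number of fresh inliers per vertex. At the threshold, a vertex has only about $\log n$ inliers in total, so we cannot repeat Proposition 2.3 on one set of vertices.

We therefore use two phases. The first works on large classes until the accuracy is below $\alpha$. The second passes the estimate among $M=\lceil(\log n)^{2/3}\rceil$ small classes. There are far more than $\log n$ pairs of small classes, and each pair still has inlier degree of order $a/M\to\infty$.

#### 3.4.2 The Classes

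Choose random disjoint sets $U_0,U_1,U_2,U_3,W$ of size $\lfloor n/6\rfloor$, and $M$ further sets of size $\lfloor n/(6M)\rfloor$. Tubes cut out only polynomially many subsets of the locations. Hoeffding's inequality for sampling without replacement shows that all these sets are classes w.o.p.

On every pair used for halving, the batch parameters will sum to at most $\eta_0p$. The assumption on spent pairs in Proposition 2.3 then holds throughout w.o.p., by Chernoff's bound.

Fix a small constant $\varepsilon_1\le\varepsilon_0$. The input accuracies of all halving steps will sum to at most $6\varepsilon_1$. We can thus choose $\varepsilon_1$ so that $T$ stays admissible and all points stay in $B(2)$.

#### 3.4.3 The First Phase

For large $C_0$, Proposition 2.2 gives $N$ outputs, one of which consists of $(\varepsilon_1,\eta_0/2)$-estimates of $U_1,U_2,U_3$. We run all subsequent steps on each output with the same batches, and analyze the run from the correct one.

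Apply Proposition 2.3 for $k=1,\dots,k_0$, where $k_0=\lceil\log_2(C_2^2/\alpha)\rceil$. Step $k$ has input accuracy $2^{1-k}\varepsilon_1$ and parameter $q_k=\eta_0p/(2k^2)$. Thus $\lambda_k\ge ca/k^2$, and

$$\sum_k\zeta_k\le C\Big(\frac{k_0^3}{a}+\frac1{a\alpha}\sum_{k\ge1}k^24^{-k}\Big)+o(1).$$

Since $a\alpha\ge C_0$, we have $k_0=O(\log a)$. The sum is therefore at most $\eta_0/2$ for large $C_0$ and $n$. The phase ends with accuracy $\alpha\varepsilon_1/C_2^2$.

Transfer the estimate from $U_1$ to one small class, using Proposition 2.4 with $q=p$. We call this class the *anchor*. Its accuracy is $\alpha\varepsilon_1/C_2$.

#### 3.4.4 The Second Phase

Put $J=\lceil\log_2(2C_2)\rceil$. A round starts from an anchor of accuracy $\varepsilon$ and proceeds as follows.

1. Choose two other small classes so that none of the three pairs of classes has been used before.
2. Transfer the anchor's estimate to both, discarding any earlier estimates on them. All three classes now have accuracy $C_2\varepsilon$.
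3. Apply Proposition 2.3 to the three classes $J$ times, reaching accuracy $\varepsilon/2$.
4. Make one of the two new classes the anchor.

Every batch has $q=\eta_0p/(J+1)$. We stop when the accuracy is at most $n^{-3}$, which takes $O(\log n)$ rounds.

The choice in the first step is always possible. Only $O(\log n)=o(M^2)$ pairs of classes are ever used, so all but $o(M)$ classes have been paired with at most $M/10$ others. We always choose among these. The anchor has then been paired with at most $M/10+2$ classes. At least $M/2$ eligible classes remain, and they contain an unused pair.

In each batch, $\lambda\ge ca/M\to\infty$ and the accuracy is at most $\alpha\varepsilon_1$. Thus Proposition 2.4 applies, and $\zeta=o(1)$ in Proposition 2.3. An estimate undergoes at most $2J$ halvings before it is discarded. Its exceptional fraction therefore stays below $\eta_0/2+o(1)$.

Each step succeeds w.o.p., conditionally on the success of the earlier ones. Hence all steps succeed w.h.p.

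#### 3.4.5 Conclusion

Transfer the last estimate to $W$. To each pair in $W$, assign the vector $u(x_i,x_j)$ from every run in which both vertices are active and $x_i\ne x_j$.

In the correct run, (4) provides at least $cn^2$ pairs of good vertices with $|x_i-x_j|\ge r$. By (1), their directions are predicted to within $Cn^{-3}$, which is at most $1/(Nn^2)$ for large $n$. No pair inside $W$ has been examined, so Proposition 2.1 applies.

All accuracies used are at least $cn^{-3}$, and $N$ is a constant. The running time is therefore polynomial. ∎

### 3.5 Proof of Theorem 1.2: Growth along Paths of Length $d$

Suppose that $i_0,\dots,i_d$ is a path of inliers whose endpoints have known positions $y$ and $y'$. By genericity, its $d$ directions are linearly independent. The equation

$$y'-y=\sum_{l=1}^d\ell_l\,v_{i_li_{l-1}}\tag{9}$$

then determines the lengths $\ell_l$, and hence the position $y+\ell_1v_{i_1i_0}$ of $i_1$. Since we cannot recognize inlier paths, we keep the answers from all paths.

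**The algorithm.** Let $k_1=\lfloor1/\delta\rfloor+1$. Take disjoint vertex sets $V_0$ and $V_k^1,\dots,V_k^{d-1}$, for $1\le k\le k_1$, each of size at least $cn$. Write $V_k=V_k^1$.

Give each $i\in V_0$ a list consisting of $0$ and all observed $v_{ij}$ with $j\in V_0$. In round $k$, go through all observed paths $i_0,\dots,i_d$ with distinct endpoints in $V_{k-1}$, with $i_l\in V_k^l$ for $0<l<d$, and with linearly independent directions. For all $y$ and $y'$ in the lists of the endpoints, solve (9) and add the resulting position to the list of $i_1$.

The maximal list sizes satisfy $N_0\le n$ and $N_k\le n^dN_{k-1}^2$. They are polynomial in $n$ because $k_1$ is constant.

**The analysis.** W.h.p. there is an inlier $\{i^*,j^*\}$ inside $V_0$. Put $z_i=(t_i-t_{j^*})/|t_{i^*}-t_{j^*}|$, and call $i$ *known* if its list contains $z_i$. Let $m_k$ be the number of known vertices in $V_k$. Then $m_0\ge2$.

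Condition on the rounds before $k$. Split the known vertices of $V_{k-1}$ into nearly equal parts $S'$ and $S''$. Starting from $S''$, take inlier neighbors successively in $V_k^{d-1},\dots,V_k^1$.

At each stage the relevant pairs are unexamined. A vertex has an inlier neighbor in a given set of size $s$ with probability

$$1-(1-a/n)^s\ge\tfrac12\min(1,sa/n),$$

independently of the other vertices. By Chernoff's bound, we reach at least $c\min(n,m_{k-1}a^{d-1})$ vertices of $V_k$ w.o.p. Those that also have an inlier neighbor in $S'$ become known. Their number is binomial, with mean at least

$$c\,\min(n,m_{k-1}a^{d-1})\,\min(1,m_{k-1}a/n).$$

If $m_{k-1}a^{d-1}\le n$, this expression is $c\,m_{k-1}^2a^d/n\ge c\,m_{k-1}n^{\delta}$. Otherwise it is $c\min(n,m_{k-1}a)$. In both cases, w.o.p.,

$$m_k\ge c\min(n,m_{k-1}n^\delta).$$

It follows that $m_{k_1}\ge cn$.

Assign to each pair in $V_{k_1}$ all directions between distinct points of its two lists. Every pair of known vertices is predicted exactly, and no pair inside $V_{k_1}$ has been examined. Proposition 2.1 with $\theta=0$ completes the proof. ∎

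### 3.6 Proof of Theorem 1.3: Exhaustive Search and Vertices of Small Degree

Assume (2). Draw a batch on all pairs with $q\alpha=10/n$, so that $q=o(p)$. By Lemma 3.1, its inliers contain a rigid subgraph on $cn$ vertices w.h.p.

For every subset of the batch and every choice of a normalizing pair, solve (5) with that subset in place of the certified pairs. Record the directions between distinct uniquely determined points. The rigid subgraph yields the true directions of all pairs of its vertices, and only $o(n^2)$ pairs are spent. Proposition 2.1 with $\theta=0$ gives exact recovery.

Now assume that $a-\log n-\log\log n\to-\infty$. By the theorem of Erdős and Rényi [4], the inlier graph $G(n,a/n)$ has a vertex $i$ of degree at most one w.h.p. Reveal the inlier graph and all $t_j$ with $j\ne i$. A successful output would then determine $t_i$.

However, the observations depend on $t_i$ through at most one direction $u(t_i,t_k)$. Since $t_i$ has a density, its conditional law given this direction has no atoms. The conditional probability of success is therefore zero. ∎

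## 4. Discussion

We found the statistical threshold for location recovery with uniform outliers and attained it in polynomial time whenever $\alpha\ge C_0/\log n$. For smaller $\alpha$, efficient recovery is possible when (2) holds and

$$a\ge\min\big(\sqrt{C_0np},\;n^{1/d+\delta}\big).$$

### 4.1 The Remaining Range

Below this bound, Theorem 1.3 gives recovery only by exhaustive search. We prove no computational lower bound there.

The exponent $1/d$ is a natural limit for methods that grow small rigid subgraphs. By counting equations, a rigid graph on $s$ vertices has at least $e_s=\lceil(ds-d-1)/(d-1)\rceil$ edges. If $a\le n^{1/d-\delta}$ and $s\le n^{\delta/2}$, the expected number of inlier subgraphs with $s$ vertices and $e_s$ edges is at most

$$n^s(Csa/n)^{e_s}\le n^{1+1/d}\,(Cn^{-\delta/2})^{e_s}.$$

Hence, w.h.p., every rigid inlier subgraph has either a bounded number of vertices or more than $n^{\delta/2}$.

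### 4.2 Beyond Uniform Outliers

Theorem 1.2 and the first part of Theorem 1.3 use Proposition 2.1 only with $\theta=0$. Their proofs therefore hold for independent outliers with arbitrary densities, which may depend on the locations. Theorem 1.1 uses the symmetry of the outliers in Propositions 2.2 and 2.3. None of our results covers adversarial outliers.

### 4.3 Noise and the Plane

We assumed exact inliers, and the final intersection step relies on this. Optimal error rates with noisy inliers remain to be determined. For $d=2$, two outlier lines generally intersect, so that step would need a third line and the second-order term of the threshold may change.

## Appendix: Supplementary Details

### A.1 Proof of Lemma 3.1

We use Laman's theorem [9] in the following form. Suppose that a graph on $s$ vertices has $2s-3$ edges, and that every subgraph on $s'\ge2$ vertices has at most $2s'-3$ edges. Then, for generic $y_i\in\mathbb R^2$, the only solutions of the edge equations $(w_i-w_j)\cdot(y_i-y_j)=0$ are $w_i=cQy_i+b$, where $Q$ is the rotation by a right angle.

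Such a graph is rigid in our sense. Given $z$, project $z$ and $t$ onto the coordinates $1$ and $l$, and apply the theorem with $w=Qz$. In these two coordinates, $z$ is a scalar multiple of $t$ plus a constant. The shared first coordinate forces the scalar to be the same for all $l$.

A graph on at most $n$ vertices with at least $2n$ edges violates Laman's count. A minimal violating subgraph has $s\ge4$ vertices and $2s-2\ge3s/2$ edges. Deleting one edge gives a graph to which the theorem applies, so this subgraph is rigid.

For small $c=c(\lambda)$, the probability that $G(n,\lambda/n)$ has a subgraph with $s\le cn$ vertices and at least $3s/2$ edges is at most

$$\sum_{4\le s\le cn}\Big(\frac{en}s\Big)^s\Big(\frac{e\lambda s}{3n}\Big)^{3s/2}\le\sum_{4\le s\le cn}\big(C\lambda^{3/2}\sqrt{s/n}\big)^s=o(1).\qquad∎$$

### A.2 Proof of Lemma 3.2

The property is preserved by adding edges, so we may assume that $a\le2\log n$. Let $s=n-|S|$. Each vertex outside $S$ has at most one inlier neighbor in $S$ with probability at most $2(1+a)e^{-a(1-s/n)}$, independently of the others. The failure probability is thus at most

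$$\sum_{1\le s\le(1-c)n}\Big(\frac{2en}s\,(1+a)\,e^{-a(1-s/n)}\Big)^s.$$

For $s\le n/\log n$, the base is $O(nae^{-a})$, which is $o(1)$ by (2). For larger $s$, it is $O(ae^{-ca}\log n)=o(1)$. The sum therefore tends to zero. ∎

### A.3 Proof of Lemma 3.3

Let $S$ be a subset of one $A_l$ with $|S|\ge0.27m$, and let $i$ belong to another of the three sets. For a unit vector $e$, at least $0.24m$ points of $S$ lie outside the $r$-tube about $x_i+\mathbb Re$. For each of them, $|P_{ij}e|\ge r/4$. Hence

$$\frac1m\sum_{j\in S}P_{ij}\succeq cI.\tag{10}$$

Put $e_{ij}=|P_{ij}(h_i-h_j)|^2$ and

$$E=\langle h,Kh\rangle=m^{-2}\sum_{i<j}e_{ij}.$$

These quantities do not change when a field $\sigma_i=sx_i+b$ is subtracted from $h$. We show that, after a suitable subtraction, $\|h\|^2\le CE$.

By (4), at least $cm^2$ pairs $(j,k)\in A_1\times A_2$ satisfy $|x_j-x_k|\ge r$. By averaging, one of them has

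$$e_{jk}+\frac1m\sum_{i\in A_3}(e_{ij}+e_{ik})\le CE.$$

Subtract $\sigma$ so that $h_j=0$ and $h_k\perp x_j-x_k$. Then $|h_k|^2=e_{jk}$.

Let $S$ consist of the points of $A_3$ outside the $r$-tube about the line through $x_j$ and $x_k$. We have $|S|\ge0.27m$. For $i\in S$, the angle of the triangle $x_ix_jx_k$ at $x_i$ has sine at least $r^2/16$. Thus $P_{ij}+P_{ik}\succeq cI$, and

$$|h_i|^2\le C(e_{ij}+e_{ik}+e_{jk}).$$

Consequently $m^{-1}\sum_{i\in S}|h_i|^2\le CE$. For $i\in A_1\cup A_2$, (10) gives

$$|h_i|^2\le\frac Cm\sum_{l\in S}\big(e_{il}+|h_l|^2\big).$$

Sum this over $i$, and then repeat the argument for $i\in A_3$ with $A_1$ in place of $S$. We obtain $\|h\|^2\le CE$. This identifies the kernel and shows that $\|K^+f\|\le C\|f\|$.

For a kernel field, $|\sigma_j-\sigma_k|\ge|s|r$ on $cm^2$ pairs. Hence $|s|\le C\|\sigma\|$, and then also $|b|\le C\|\sigma\|$.

Finally, let $z=K^+f$. Then $Kz=f-\sigma$, where $\sigma$ is the projection of $f$ onto the kernel, so that $|\sigma_i|\le C\|f\|$. Therefore

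$$\Big(\frac1m\sum_jP_{ij}\Big)z_i=f_i-\sigma_i+\frac1m\sum_jP_{ij}z_j.$$

The last term has norm at most $C\|z\|\le C\|f\|$. By (10), $|z_i|\le C(|f_i|+\|f\|)$. ∎
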